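# Predicting Greedy Search for Most Relevant Explanation Is PSPACE-Complete on Disjoint Three-Node Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most Relevant Explanation (MRE) is often approximated by greedy local search, and the six algorithms of Lim and Yuan do well on benchmarks. We study their worst case on networks whose connected components each consist of one finding and its parent targets. MRE is solvable exactly in polynomial time on these networks. Nevertheless, with two parents per finding and a bounded number of states, it is PSPACE-complete to decide whether any given one of the six algorithms returns an optimal explanation. We also construct networks with $n$ targets of at most five states on which forward search makes $2^{n/2}$ moves and misses the optimum by a factor of $2^n$. The number of parents is the least possible, and larger neighborhoods only shift the threshold. For every fixed $k$, forward search that modifies up to $k$ targets at a time stops after a strongly polynomial number of moves with $k$ parents, and is PSPACE-complete to predict with $k+1$. The lower bounds assume exact arithmetic and use probabilities with polynomially many bits.

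## 1 Introduction

Most Relevant Explanation (MRE) explains evidence in a Bayesian network by the partial instantiation of the target variables that has the largest generalized Bayes factor (Yuan & Lu 2008; Yuan, Lim, & Lu 2011). Lim and Yuan (2010) proved that a fixed-cardinality version is $NP^{PP}$-complete, and Yuan, Lim, and Littman (2011) showed that the unrestricted problem is NP-hard. As a remedy, Lim and Yuan proposed six algorithms built on a greedy forward search. These solved between 82.5% and 100% of the test cases on five networks with at most 12 targets. Exact algorithms were developed later (Zhu & Yuan 2016). We know of no earlier superpolynomial lower bound for the forward search itself.

One would expect the search to be safe when the network falls apart into small independent components. MAP then decomposes, and hill climbing for MAP (Park & Darwiche 2001) stops after linearly many moves. We show that MRE behaves very differently. On disjoint unions of networks $X\to E\leftarrow Y$ with a bounded number of states, forward search can simulate any polynomial-space computation, although MRE is solvable there in polynomial time. The components communicate through a single number, the prior probability of the current explanation.

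We also determine how much larger neighborhoods help. Suppose that each component is one finding with its parent targets, and that a move may modify $k$ targets, for fixed $k$. The algorithms of Lim and Yuan are the case $k=1$.

| Parents per finding | Exact MRE | Moves of forward search on $n$ targets | Is the returned explanation optimal? |
|---|---|---|---|
| at most $k$ | polynomial time | strongly polynomial | decidable in P |
| $k+1$, bounded number of states | polynomial time | can reach $2^{n/(k+1)}$ | PSPACE-complete |

The closest earlier work concerns valued constraint problems. Steepest ascent can be exponentially long at bounded treewidth (Cohen *et al.* 2020), even at pathwidth two (Kaznatcheev & Vazquez Alferez 2025). All ascents from a given start can be long at pathwidth three (Kaznatcheev & Volgering 2026), and some ascents can be long at treedepth three (Cohen *et al.* 2026). Those objectives are sums of local terms, so the examples need large connected components and do not apply here. We borrow two devices from this literature: a move of tiny gain that waits for other moves to finish (Haken & Luby 1988; Kaznatcheev & Vazquez Alferez 2025), and intermediate states that force steepest ascent to follow a prescribed order (Cohen *et al.* 2020; Kaznatcheev & van Marle 2024). The idea that an algorithm can be PSPACE-complete to predict while its problem is in P is known from the simplex method (Fearnley & Savani 2015).

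Section 2 defines the networks and the algorithms. Section 3 proves the upper bounds. Section 4 proves PSPACE-completeness, and Section 5 gives the explicit exponential example.

## 2 Most Relevant Explanation and Local Search

**Definition 1.** *An* explanation $\mathbf x$ *of evidence* $\mathbf e$ *is a nonempty partial instantiation of the targets. Its* score *is* $GBF(\mathbf x)=P(\mathbf e\mid\mathbf x)/P(\mathbf e\mid\overline{\mathbf x})$. *An* MRE *is an explanation of maximum score.*

With $p=P(\mathbf x)$, $q=P(\mathbf x\mid\mathbf e)$ and $r=q/p$, Bayes' rule gives

$$GBF(\mathbf x)=\frac{1/p-1}{1/q-1}=\frac{r(1-p)}{1-rp}.\tag{1}$$

**Definition 2.** *A* split network *is a disjoint union of* blocks. *A block consists of one binary finding, observed to be true, and its parents. The parents are targets, are root nodes, and have at least two states. All table entries are positive rationals.*

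An *option* of a block $b$ is a possibly empty partial instantiation $s$ of its targets. Write $p_b(s)$ and $q_b(s)$ for its prior and posterior probability. An explanation selects one option per block, and $p$ and $q$ are the products of the selected values. Let $n\ge2$ be the number of targets and $N$ the total number of options. Then $N$ is polynomial in the size of the tables.

*Forward search of radius $k$* repeatedly makes a best improving move, where a move adds or changes at most $k$ targets in total. It stops when no move improves the score. It starts either from the empty instantiation, which we give score 0, or from every *pivot* in turn, keeping the best result. A pivot is a single target set to its most probable posterior state.

The result may be returned as it is. It may instead be passed to *backward search*, whose moves delete or change at most $k$ targets, or to *partial exhaustive search*, which finds the best explanation over the targets selected so far. Two initializations and three endings give *the six algorithms of radius $k$*. Our bounds hold however ties are broken. For membership in a complexity class, fix any polynomial-time rule for ties.

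## 3 Tractable Cases

### 3.1 Exact Solution

Maximizing a quasiconvex function of a few linear forms is a classical source of tractable problems (Onn & Rothblum 2004), and MRE on split networks is of this kind. We give a direct proof that uses only rational arithmetic.

**Theorem 1.** *An MRE of a split network can be found in polynomial time. The same holds if explanations are restricted to a given nonempty set of targets.*

*Proof.* Every target has a state with $q\ge p$, so the optimal score $t$ is at least 1. If $t=1$, every singleton has $q=p$ and is optimal. Suppose that $t>1$, and let $\mathbf x$ be an MRE. Put $\mu=(1-q)/(1-p)\in(0,1)$.

Let $s$ be the option of $\mathbf x$ in block $b$, and let $s'$ be any option of $b$. Put $\alpha=p_b(s)/p_b(s')$ and $\beta=q_b(s)/q_b(s')$. Replacing $s$ by $s'$ cannot improve the score, so $\alpha/p-1\le t(\beta/q-1)$. This also holds if the result is empty, since both sides are then zero. By (1), the inequality rearranges to

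$$\beta\ge\mu\alpha+1-\mu.\tag{2}$$

Call $s$ *stable for* $\mu$ if (2) holds for all $s'$. If $s$ and $s'$ are both stable, multiplying their two inequalities gives

$$1\ge 1+\mu(1-\mu)(\alpha+1/\alpha-2).$$

Hence $\alpha=1$, and then $\beta=1$. All stable options of a block thus have the same prior and posterior.

The inequalities (2) are linear in $\mu$ and have at most $N^2$ rational breakpoints. Try every breakpoint in $(0,1)$ and one value in every interval that they determine. For each value, choose a stable option in every block if possible. One of the resulting explanations has the same $p$ and $q$ as $\mathbf x$. Return the best of these explanations and the singletons. For the restricted problem, discard the options that use other targets. □

### 3.2 Local Search with at Most $k$ Parents

The next proof shows that each move excludes a shrunken copy of a fixed polygon from the rest of the search. It resembles the packing arguments used for convex bodies (Bárány & Larman 1988).

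**Theorem 2.** *Fix $k\ge1$. On split networks with at most $k$ parents per finding, each forward search of radius $k$, and each backward search that follows it, makes $O(N^4n^3\log^2 n)$ moves. For each of the six algorithms, deciding whether it returns an MRE is in P.*

*Proof.* The score is at least 1 after the first forward move, and also when forward search stops. In either search, at most $n$ moves alter the set of instantiated targets. It therefore suffices to bound by $O(N^4n^2\log^2n)$ the length of a sequence $\mathbf x^0,\mathbf x^1,\dots$ of consecutive explanations on a fixed set $I$ of targets.

Map an explanation to the point $z=(-\log p,-\log q)$, and write $z^j$ for the image of $\mathbf x^j$. The point $z$ is a sum of one vector per block. Let $Q$ be the convex hull of the images of all instantiations of $I$. It is a Minkowski sum of polygons with at most $N$ vertices in total. So it is described by at most $N+4$ inequalities $\sigma_\ell(z)\ge0$, where $\sigma_\ell(z)=\max_Q\ell-\ell(z)$ and $\ell$ is linear.

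By (1), the points of score at most $t$ form the set

$$C_t=\{(A,B): A,B>0,\ A\le\log(1+t(e^B-1))\}.$$

For $t\ge1$ the bound on $A$ is concave in $B$, so $C_t$ is convex.

Let $t$ be the score of $\mathbf x^{j+1}$. As the move to $\mathbf x^{j+1}$ was a best move, $C_t$ contains $z^j$ and every point obtained by changing $\mathbf x^j$ within one block. Take any instantiation of $I$, with image $z'$. Copy it into $\mathbf x^j$ in one block, for each block separately. Averaging these at most $n$ points with enough copies of $z^j$ gives $z^j+(z'-z^j)/(n+1)\in C_t$. By convexity,

$$C_t\supseteq z^j+\frac{Q-z^j}{n+1}=\Big\{z:\ \sigma_\ell(z)\ge\frac{n}{n+1}\,\sigma_\ell(z^j)\text{ for all }\ell\Big\}.$$

If $j'\ge j+2$, then $z^{j'}\notin C_t$. Thus some $\ell$ satisfies

$$0\le\sigma_\ell(z^{j'})<\frac n{n+1}\,\sigma_\ell(z^j).\tag{3}$$

The slack $\sigma_\ell$ of an instantiation is a sum of at most $n$ nonnegative terms, one per block, drawn from a list of at most $N$ numbers. A positive slack therefore lies in $[a,na]$ for some positive $a$ in that list. For every $\ell$ and every such $a$, draw the lines $\sigma_\ell=a(1+1/n)^h$ for the $O(n\log n)$ integers $h\ge0$ needed to cover $[a,na]$.

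By (3), one of these levels $\theta$ satisfies $\sigma_\ell(z^{j'})<\theta\le\sigma_\ell(z^j)$. So $z^j$ and $z^{j'}$ lie in different faces of the arrangement. There are $O(N^2n\log n)$ lines and $O(N^4n^2\log^2n)$ faces, and each face contains at most two points of the sequence. This proves the bound.

Theorem 1 supplies both the optimal score and the score that partial exhaustive search would return. The last claim follows. □

## 4 Computational Complexity of Local Search

We first introduce an auxiliary search process and show that it can simulate a space-bounded machine. We then embed the process in a split network.

### 4.1 Pair Systems

**Definition 3.** *A* pair system *has cells $1,\dots,m$. Cell $i$ holds a pair $(x_i,y_i)\in S_i^2$, where $S_i$ is finite, and has rational-valued functions $v_i$ on $S_i$ and $u_i$ on $S_i^2$. Put*

$$V=\sum_i v_i(x_i),\qquad H=\sum_i u_i(x_i,y_i)+V^2.$$

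*The system also has a rational threshold $V^*$ and a starting configuration $(x_i^0,y_i^0)_i$, in which each $y_i^0$ is the unique maximizer of $u_i(x_i^0,\cdot)$.*

A *move* changes one $x_i$ or one $y_i$, and its *gain* is the change in $H$. A *run* makes moves of largest gain from the starting configuration for as long as that gain is positive.

The system *accepts* if every run reaches $V<V^*$ and has $V>V^*$ until then. It *rejects* if every run keeps $V>V^*$ and ends where all moves have negative gain.

To *forbid* a pair is to make its $u_i$-value so low that every configuration containing a forbidden pair is worse than every configuration containing none. Polynomially many bits suffice for this.

A run always increases $H$, so we need a machine that always increases a potential.

**Lemma 1.** *There is a fixed deterministic one-tape machine with a PSPACE-complete language and the following properties. From an input, one can compute in polynomial time a tape of $m\ge4$ cells, with the head on cell 2, and integer-valued functions $\varphi_1,\dots,\varphi_m$. Their argument is the content of a cell, which is a symbol or a state together with a symbol.*

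1. *The head moves at every step, and the machine halts without leaving the tape.*
2. *The head enters cell 1 if and only if the machine accepts.*
3. *Every step increases $\Phi=\sum_i\varphi_i(\text{content of cell }i)$ by exactly 1.*

*Proof.* Truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer & Meyer 1973) and decidable in linear space. Simulate such a decision procedure on cells $2,\dots,m$, whose ends are marked. The head makes round trips from cell 2 to cell $m$ and back, and performs at least one simulated step per trip. After the last trip it halts on cell 2 to reject, or steps to cell 1 and halts to accept.

For a suitable constant $B$ there are fewer than $B^{m-1}$ trips. Add a track with a base-$B$ counter, initially zero, whose digit in cell $i$ has weight $B^{i-2}$. The head has a carry, which is 1 whenever it is on cell 2 and which it adds to the counter on the way right. Let $C$ be the value of the counter plus $B^{h-2}$ times the carry, where $h$ is the head position. Then $C$ increases by 1 on each return to cell 2 and is otherwise constant during the trips.

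Let $\theta\in\{0,\dots,2m-5\}$ count the steps since the head was last on cell 2. It is determined by the head's position and direction. So $\Phi=(2m-4)C+\theta$ is a sum of the required form, and it increases by 1 at every step of a trip. The final step to cell 1 leaves the digits unchanged and drops the carry, which contributed $2m-4$. Let the head contribute $2m-3$ on cell 1. □

### 4.2 Simulating the Machine

In the simulation, $V$ records the position of the head. To move the head, a cell pushes $V$ toward the value that belongs to its neighbor. The size of the push tells the neighbor which instruction is being executed.

**Lemma 2.** *There are a constant $d_0$ and a polynomial-time map from inputs of this machine to pair systems with $|S_i|\le d_0$, in which each $v_i$ has a unique minimizer. The system accepts if the machine accepts, and rejects otherwise.*

*Proof.* We first build a directed system. Each cell holds one state $s$, with labels $u_i(s)$ and $v_i(s)$, and can move only along specified transitions. The quantities $V$ and $H$ are defined as before. If a transition changes $V$ by $\Delta$ and has gain $g$ when $V=A$, then its gain in general is

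$$g+2\Delta(V-A).\tag{4}$$

*States.* Number the instructions $1,\dots,T$ and put $D=T^2+1$. Multiply all $\varphi_i$ by $15D$. Then put $K=100(D+\max_i\max|\varphi_i|)$ and $V_i=4K(2i-m-1)$.

A cell under the head is in an *active* state $(\omega,a)$, where $\omega$ is the machine state and $a$ is the symbol. Any other cell is in an *idle* state $[a,\sigma]$, where $\sigma=+1$ if the head lies to its right and $\sigma=-1$ otherwise. Their labels are

$$v_i(\omega,a)=0,\qquad u_i(\omega,a)=\varphi_i(\omega,a),$$
$$v_i[a,\sigma]=4\sigma K,\qquad u_i[a,\sigma]=\varphi_i(a)-8\sigma KV_i-20K^2.$$

A machine configuration with the head on cell $i$ has $V=V_i$.

*Transitions.* Suppose that instruction $t$ reads $(\omega,a)$, writes $a'$, moves in direction $\sigma$ and enters state $\omega'$. For cells $i$ and $j=i+\sigma$, and a symbol $b$ in cell $j$, put

$$\delta=\varphi_i(a')-\varphi_i(\omega,a),\qquad\delta'=\varphi_j(\omega',b)-\varphi_j(b),\qquad\rho=\frac{6D-\delta+4Kt}{2(K-t)}.$$

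Since $|6D-\delta|\le K$, we have $0<\rho\le5t\le K/20$. The step is carried out by five transitions through three new states. We write $V=V_i+\sigma o$, so the offset $o$ starts at $o_0=0$.

| Row $\ell$ | Cell | Transition | Offset $o_\ell$ afterwards | Gain |
|---|---|---|---|---|
| 1 | $i$ | $(\omega,a)\to\langle t\rangle$ | $3K+t$ | $3D$ |
| 2 | $j$ | $[b,-\sigma]\to\langle t,b,1\rangle$ | $3K+2t$ | $3D+t^2$ |
| 3 | $j$ | $\langle t,b,1\rangle\to\langle t,b,2\rangle$ | $5K+t+\rho$ | $3D$ |
| 4 | $i$ | $\langle t\rangle\to[a',\sigma]$ | $6K+\rho$ | $3D$ |
| 5 | $j$ | $\langle t,b,2\rangle\to(\omega',b)$ | $8K$ | $3D-t^2$ |

Rows 1 and 4 do not depend on $b$. We include rows 2, 3 and 5 only if $\delta+\delta'=15D$, which holds at every step of the computation.

Define the labels of the new states so that rows 1–3 are correct. We must check rows 4 and 5. The offsets are correct because each of the two cells changes its $v$-label by $4\sigma K$ in total. The gains of rows 1 and 4 add up to

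$$\delta-20K^2+o_1^2+o_4^2-o_3^2=\delta-4Kt+2\rho(K-t)=6D.$$

Since $V_j-V_i=8\sigma K$, all five gains add up to

$$\delta+\delta'-8\sigma K(V_i+V_j)+V_j^2-V_i^2=15D.$$

So the last two gains are correct as well. All gains in the table lie strictly between $2D$ and $4D$.

*The intended transition is the unique best one.* At the offsets $o_0,\dots,o_4$, the competitors are as follows.

- Consider an idle cell $h$ in state $[b,\tau]$. Its transitions are of type 2. The one for instruction $t'$ has $\Delta=-\tau t'$ and $A=V_h+\tau(5K-t')$. By (4), its gain is negative whenever $\tau(V-V_h)\ge6K$. This covers all cells other than $i$ and $j$, cell $j$ at $o_0$, and cell $i$ at $o_4$.
- At $o_1$, the transition of cell $j$ for instruction $t'$ has gain $3D+t'^2+2t'(t-t')=3D+t^2-(t-t')^2$. This is largest only for $t'=t$.
- Row 4 is available early, at $o_1$ and $o_2$, and row 5 is available early at $o_3$. In each case the offset is at least $K/2$ below the intended one, and $\sigma\Delta\ge1$. By (4), the gain is below $4D-K<0$.

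The first case also shows that all transitions have negative gain once the machine has halted.

*From transitions to pairs.* Let $S_i$ be the set of states of cell $i$, and keep $v_i$. Put $u_i(s,s)=u_i(s)$, and put $u_i(s',s)=u_i(s')-2D$ for every transition $s\to s'$. Forbid all other pairs. Start every cell at $(s,s)$, where $s$ is its initial state.

Suppose that all cells hold equal pairs. An allowed change of some $y_i$ has gain $-2D$. An allowed change of some $x_i$ has the gain of the corresponding transition minus $2D$. The best move therefore begins the intended transition, taking one cell from $(s,s)$ to $(s',s)$.

Completing the transition by moving to $(s',s')$ now gains $2D$. Any other allowed change of this $y_i$ gains 0. Changing this $x_i$ again gains nothing, because the previous move was a best move. Finally, $V$ already has its new value, so every move in another cell gains less than $4D-2D$. Hence the run completes the transition, and by induction it follows the machine.

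Put $V^*=V_2-K$. We have $V\ge V_2$ until the head starts to move to cell 1, at which point $V<V_2-3K$. If the machine rejects, the run ends where all moves have negative gain.

Lastly, add to each $S_i$ one state whose $v_i$-value is smaller than all others, and forbid every pair containing it. The size of $S_i$ depends only on the fixed machine. □

### 4.3 From Pair Systems to Bayesian Networks

**Lemma 3.** *Fix $k\ge1$ and $d_0$. Given a pair system with $m\ge2$ and $|S_i|\le d_0$, and an integer $J\ge1$, one can construct in polynomial time a split network with $k+1$ parents per finding and $(m+1)(k+1)$ targets. Each target has at most $(d_0+1)^2$ states, or $d_0+1$ if $k=1$. Moreover:*

*(a) If the system accepts and each $v_i$ has a unique minimizer, all six algorithms of radius $k$ return an MRE.*

*(b) If the system rejects, all six return a score below $1/J$ times the optimum. From the empty start and from every pivot, forward search makes at least as many moves as some run of the system.*

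*Proof.* Let $\nu=m(k+1)$, let $\varepsilon>0$ be small, and put $\eta=\varepsilon^{\nu+3}$. All asymptotic notation refers to $\varepsilon\to0$ with the instance fixed. We choose $\varepsilon$ at the end.

Every target has a default state $\bot$, which receives the prior probability not assigned below. All other states are called *rare*. Each block has a *weight* $L$, and its finding is true with probability $L/(4J)$. Thus $r$ is the product over the blocks of $\mathbb E[L\mid\mathbf x]/\mathbb E[L]$, with expectations under the prior.

*Cell blocks.* The block of cell $i$ has targets $X_i$ and $Y_i$ with states $S_i\cup\{\bot\}$. It also has $k-1$ *copies*, whose states are the pairs over $S_i\cup\{\bot\}$, with $(\bot,\bot)$ as the default. The state $X_i=s\in S_i$ has prior $\varepsilon(1+\varepsilon v_i(s))$. Every other rare state has prior $\varepsilon$.

The block *holds* $(x,y)$ if $X_i=x$, $Y_i=y$, and all copies equal $(x,y)$. Passing from one held pair to another requires modifying $k$ targets if the pairs differ in one coordinate, and $k+1$ if they differ in both. Put

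$$f_i(x,y)=-\varepsilon v_i(x)+\tfrac12\varepsilon^2\big(u_i(x,y)+v_i(x)^2\big).$$

The weight is $3(1+cf_i(x,y))$ if the block holds $(x,y)\in S_i^2$. It is 2 if the block holds $(x_i^0,\bot)$, and 1 in all other cases. To define $c$, let $\bar L_i$ be the prior mean of this weight with $f_i$ replaced by 0, and put

$$R=3^m\Big/\prod_i\bar L_i=3^m+O(\varepsilon),\qquad c=(R-1)\varepsilon^\nu.$$

*The prize block.* The last block has targets $Z_1,\dots,Z_{k+1}$, each with one rare state 1 of prior $\eta$. Its weight is $2J$ at $(1,\dots,1)$, is $1+c(1+\varepsilon V^*)$ at $(1,\dots,1,\bot)$, and is 1 elsewhere. This weight never decreases when a $\bot$ is replaced by 1.

*Scores to leading order.* Let $\Lambda(\mathbf x)$ be the product of the weights at $\varepsilon=0$, reading omitted targets as $\bot$. If $\mathbf x$ contains a rare state, then $p=O(\varepsilon)$, and (1) gives $GBF(\mathbf x)=\Lambda(\mathbf x)+O(\varepsilon)$. If it contains none, then $\Lambda(\mathbf x)=1$ and $GBF(\mathbf x)\le1+O(\varepsilon)$, since all weights are at least 1.

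*The first $2m$ moves.* All pivots are default states. Initially, a move can increase $\Lambda$ only by spending all $k$ modifications on one cell block. Bringing a block to $(x_i^0,\bot)$ multiplies $\Lambda$ by 2. Taking it from there to $(x_i^0,y)$ with $y\in S_i$ multiplies $\Lambda$ by $3/2$.

The search therefore makes $m$ moves of the first kind and then $m$ of the second. In the latter, $p$ does not depend on $y$, and $r$ is largest for $y=y_i^0$. So the search arrives at the starting configuration of the pair system.

*Scores of working explanations.* Call an explanation *working* if every cell block holds a pair in $S_i^2$ and no $Z_j$ is set to 1. The true mean weight of cell block $i$ is $\bar L_i+O(\varepsilon^{k+1}c\,\varepsilon)=\bar L_i+O(\eta)$. The mean weight of the prize block is $1+O(\eta)$, also when conditioned on default states. Hence a working explanation has

$$r=R\Big(1+c\sum_if_i+O(\eta)\Big),\qquad p=\varepsilon^\nu\prod_i(1+\varepsilon v_i)\,(1+O(\eta)).$$

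By (1), $GBF=r(1+(r-1)p+O(p^2))$, and $p^2=O(\eta)$. We also have

$$\prod_i(1+\varepsilon v_i)=1+\varepsilon V+\tfrac12\varepsilon^2\Big(V^2-\sum_iv_i^2\Big)+O(\varepsilon^3).$$

Combining these,

$$\frac{GBF}{R}=1+c\sum_if_i+c\prod_i(1+\varepsilon v_i)+O(\eta)=1+c+\tfrac12c\,\varepsilon^2H+O(\eta).\tag{5}$$

Since $c\varepsilon^2=\Theta(\varepsilon^{\nu+2})$, a working explanation with larger $H$ has a larger score.

*Moves from a working explanation.* No single move can set all the $Z_j$ to 1. So a move that touches a cell block either lowers $\Lambda$ or is exactly one move of the pair system. Every move of the pair system is available in this way. There are three kinds of moves within the prize block.

1. The move only adds default states. Then $r$ does not increase and $p$ decreases. Expression (1) increases with $r$ and, for $r>1$, with $p$. So the score falls.
2. The move sets some $Z_j$ to 1, but not all of $Z_1,\dots,Z_k$. Then $r$ changes by a factor $1+O(\eta)$, and $p=O(\eta)$. So $GBF/R=1+O(\varepsilon^{\nu+1})$, which is below (5).
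3. The move sets $Z_1=\dots=Z_k=1$. Again $p=O(\eta)$, but now

$$\frac{GBF}R=1+c\sum_if_i+c(1+\varepsilon V^*)+O(\eta)=1+c+c\,\varepsilon(V^*-V)+O(\varepsilon^{\nu+2}).$$

The third move is worse than every working explanation if $V>V^*$, and better than every one if $V<V^*$. Forward search thus follows a run of the pair system while $V>V^*$, and makes the third move as soon as $V<V^*$.

*Proof of (a).* The move after that sets $Z_{k+1}=1$, and $\Lambda$ reaches its maximum $2J\cdot3^m$. The search never leaves the set of explanations with this value of $\Lambda$, and every MRE belongs to this set.

On this set $p=O(\eta^2)$, so $GBF=r(1+O(\eta^2))$. A move that increases some $f_i$ increases $r$ by $\Omega(\varepsilon^{\nu+2})$ and therefore improves the score. So if no move improves the score, each $x_i$ is the unique minimizer of $v_i$, and each $y_i$ maximizes $u_i(x_i,\cdot)$. All explanations of this form have the same $p$ and $r$. Both the result of forward search and every MRE are of this form, so the result is optimal. The later stages cannot lower its score.

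*Proof of (b).* Forward search follows a run to its end and stops there. Its result contains at most one target of the prize block, namely the pivot. The later stages add no targets. The returned explanation therefore omits some $Z_j$ and has score at most $3^m+O(\varepsilon)$. The optimum is $2J\cdot3^m+O(\varepsilon)$.

*Choice of $\varepsilon$.* All table entries, posterior marginals and scores are ratios of integer polynomials in $\varepsilon$. Their degrees and coefficient lengths are bounded by a polynomial in the input size. The same is true of the differences whose signs we have used. By Cauchy's root bound, a nonzero integer polynomial whose coefficients have absolute value at most $M$ has no root in $(0,1/(M+1))$. So one can compute an $\varepsilon=2^{-\mathrm{poly}}$ at which every comparison has the same outcome as for $\varepsilon\to0$. □

**Theorem 3.** *There is a constant $d$ such that the following holds for every fixed $k\ge1$ and each of the six algorithms of radius $k$. On split networks with $k+1$ parents per finding and at most $d$ states per target, it is PSPACE-complete to decide whether the algorithm returns an MRE. It remains PSPACE-hard under the promise that the returned score is either optimal or below $2^{-n}$ times the optimum.*

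*Proof.* For membership, run the algorithm, which needs only polynomial space, and compare its score with the optimum from Theorem 1. For hardness, apply Lemma 2 and then Lemma 3 with $J=2^{(m+1)(k+1)}$. □

## 5 An Exponential Example

The constant $d$ in Theorem 3 depends on the simulated machine. Exponential running time already occurs with very few states.

**Theorem 4.** *Fix $k\ge1$. For every $m\ge2$ there is a split network with $k+1$ parents per finding, $n=(m+1)(k+1)$ targets and size polynomial in $n$, with the following properties. Forward search of radius $k$ makes at least $2^{n/(k+1)}$ moves from the empty start and from every pivot. All six algorithms return a score below $2^{-n}$ times the optimum. Each target has at most five states if $k=1$, and at most 25 in general.*

*Proof.* We give a rejecting pair system. Let $S_i=\{0,1,2,3\}$, $w_i=4^i$ and $\lambda_i=2^{-i}$. Put $v_i(x)=w_i$ for even $x$ and $v_i(x)=0$ for odd $x$. Forbid all pairs except those on the cycle

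$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ (2,2),\ (3,2),\ (3,3),\ (0,3).$$

The only allowed moves are to neighbors on this cycle. Put

$$u_i(x,x)=x(2w_i^2+\lambda_i)-v_i(x)^2,\qquad u_i(x,x-1)=u_i(x,x)-\lambda_i,$$

where $x-1$ is taken modulo 4. Start every cell at $(0,0)$. Take $V^*=-1$, so that $V>V^*$ always holds.

Let $h=V-v_i(x_i)$. Going forward around the cycle, each change of $y_i$ gains $\lambda_i$. The changes of $x_i$ have the following gains, and backward moves have the opposite gains.

| Change of $x_i$ | Gain |
|---|---|
| $0\to1$ or $2\to3$ | $2w_i(w_i-h)$ |
| $1\to2$ | $2w_i(w_i+h)$ |
| $3\to0$ | $2w_i(h-3w_i)-4\lambda_i$ |

Call cell $i$ *free* if $x_j$ is odd for all $j>i$. For a free cell, $0\le h<w_i/3$. Its changes $0\to1$, $1\to2$ and $2\to3$ then gain more than 1, while $3\to0$ has negative gain. For a cell that is not free, $h\ge4w_i$. Its change $0\to1$ then has negative gain, while $3\to0$ gains more than 1.

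We prove the following claim by induction on $i$. Suppose that cells $1,\dots,i$ are at $(0,0)$ and that every higher cell is at $(1,0)$ or $(3,2)$. Then the run moves only cells $1,\dots,i$ until they are all at $(3,3)$, and this takes at least $6(2^i-1)$ moves.

The claim is trivial for $i=0$. For the inductive step, note that each higher cell $j$ stays free whatever the lower cells do. Its only improving move gains $\lambda_j<\lambda_i$. Every move listed below gains at least $\lambda_i$, so the higher cells wait. The run proceeds as follows.

1. The cells below $i$ are not free and have no improving move. Cell $i$ moves to $(1,0)$.
2. By induction, the cells below $i$ run to $(3,3)$, where they have no improving move.
3. Cell $i$ moves to $(1,1)$ and then to $(2,1)$. Its next improving move gains only $\lambda_i$.
4. The cells below $i$ are no longer free. In some order, they all pass through $(0,3)$ to $(0,0)$ and stop there. Each of these moves gains more than $\lambda_i$.
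5. Cell $i$ moves to $(2,2)$ and then to $(3,2)$.
6. By induction, the cells below $i$ run to $(3,3)$ again. Then cell $i$ moves to $(3,3)$.

This makes at least $2\cdot6(2^{i-1}-1)+6=6(2^i-1)$ moves and proves the claim.

For $i=m$, every run has at least $6(2^m-1)\ge2^{m+1}$ moves. It ends with all cells at $(3,3)$, where every move has negative gain. Apply Lemma 3(b) with $J=2^n$. □

## 6 Concluding Remarks

On split networks, the running time of greedy search for MRE depends on whether one move can change a whole block. If it can, forward search stops after a strongly polynomial number of moves, though not necessarily at an optimum. If blocks have just one more target, the search can take exponential time and is PSPACE-complete to predict. In particular, no fixed enlargement of the neighborhood gives the algorithms of Lim and Yuan a polynomial running time or an approximation ratio of $2^n$, even on networks where MRE is in P.

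These are worst-case results. They concern best-improvement search with exact scores, and they rely on very small probabilities, so they are consistent with the good behavior observed on benchmarks. We leave open whether they extend to binary targets in blocks of bounded size, and whether a small random perturbation of the tables restores a polynomial running time.
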